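# Optimal Approximation Rates for Gradient Flow from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a model with $N$ trainable parameters can approximate a function class if the error bound must hold at every second order critical point of the $L_2$ loss, and not only at hand-picked weights. For every compact, convex and symmetric class, the optimal error is the Gelfand width of order $N(N+3)/2$, up to a factor of two in the error and four additional parameters. For Sobolev balls on a $d$-dimensional domain this gives the rate $N^{-2\alpha/d}$, the square of the spline rate, for all $\alpha>0$. For the Barron ball it gives an error $O(N^{-1})$, independent of the dimension. Up to a logarithm, the Sobolev rate is attained by a tanh network of constant width with $O(N)$ weights in total, of which some biases are trained and the others are fixed. For every target, gradient flow and gradient descent reach this error from almost every initialization.

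## 1 Introduction

Approximation theory describes a parametric family $f_\theta$, $\theta\in\mathbb R^N$, on a class $K$ of targets by the quantity

$$\sup_{f\in K}\ \inf_\theta\|f_\theta-f\|. \tag{1}$$

A training method need not come close to the infimum. Welper [23] therefore asks which rates hold for the weights found by gradient flow on the continuous $L_2$ loss. For deep networks and Sobolev smoothness $\alpha<1/2$, he proves a rate under a coercivity assumption on the neural tangent kernel (NTK). It is below the spline rate, and he suggests that the optimization needs redundant parameters. He also notes that the linearization does not reach $L_p$ smoothness with $p<2$, or Barron spaces.

This raises a question that does not depend on a particular architecture: *how much approximation power must a model give up in order to be trainable?* To make it precise, we replace the best weights in (1) by the worst weights at which the gradient of the loss vanishes and its Hessian is positive semi-definite:

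$$\sup_{f\in K}\ \sup_{\theta\text{ second order critical for }f}\|f_\theta-f\|. \tag{2}$$

Under standard regularity conditions, gradient flow from almost every initialization converges to such a point. Conversely, each such point with nonzero error attracts an open set after an arbitrarily small perturbation of the model. Thus (2) is the error that gradient flow guarantees almost surely and robustly.

We minimize (2) over all models with $N$ parameters and obtain the following results.

1. The minimum is, up to a factor of two and four extra parameters, the Gelfand width $d^{N(N+3)/2}(K)$. Hence $N$ trainable parameters are worth about $N^2/2$ linear measurements of the target.
2. For Sobolev classes, the optimal exponent is twice the classical one. The characterization also covers $L_p$ smoothness with $p<2$ and the Barron ball.
3. The doubled exponent is attained, up to a logarithm, by a deep tanh network, even if its untrained weights are counted as well.

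In particular, the super-convergence rates of very deep networks are compatible with a loss that has no bad local minima, and reaching them requires no special initial values of the trained weights. The untrained weights are designed, independently of the target. We do not bound the training time, and we make no claim about networks in which all weights are random and trained.

**Paper Organization.** Section 2 gives the setup and the results, and Section 3 evaluates them for smoothness classes. Section 4 describes the construction and states the main lemmas. They are proven in Section 5, together with the theorems. Section 6 collects perturbation arguments and two results from the literature.

**Literature Review.**

- *Approximation:* If the weights depend continuously on the target, $N^{-\alpha/d}$ is the best possible Sobolev rate [10]; see [9] for Lipschitz stable methods. With bit extraction [4], deep ReLU networks achieve $N^{-2\alpha/d}$ [25, 27, 19], and sharp bounds in width and depth are given in [17]. These results choose the weights by hand. We also store many digits in one weight.

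- *Optimization:* Gradient methods avoid strict saddles from almost every initial value [14]. That second order conditions for a factorization $uu^T$ carry information about a whole matrix is the basis of the Burer–Monteiro method [7, 6]; see [15] for general parametrizations. We use this idea, together with the monotonicity of projection methods [5]. Christof [8] shows that expressiveness beyond linear methods entails instability and undesirable stationary points.

- *Approximation and Optimization:* The NTK results [12, 23, 24] give rates below the classical ones. Shallow networks with fixed inner weights have a convex loss and attain the classical rate in a range of smoothness [16]. The idea of building an algorithm into a network, so that discrete gradient steps from prescribed initial weights execute it, appears in [22, 1].

  The closest work is Yarotsky's [26]. For a fixed initial value and a distribution of targets in $\mathbb R^D$, he constructs a two-parameter model that learns most targets by gradient flow. The model is an infinite hierarchical construction rather than a finite network. He also shows that some targets must fail, in part by perturbing the target orthogonally to the Jacobian. Our lower bound is a second order version of that argument. Our upper bound covers every target and the entire parameter space.

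## 2 Main Result

### 2.1 Notations

- $\lesssim$ and $\sim$ denote inequality and equivalence up to constants that depend only on the dimension and the smoothness parameters. The letters $c,C$ denote positive absolute constants, unless stated otherwise.
- $H$ is an infinite-dimensional real Hilbert space with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$.
- $P_{\mathcal C}$ is the metric projection onto a closed convex set $\mathcal C\subset H$.
- $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $[n]=\{1,\dots,n\}$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. Scalar functions act on vectors componentwise.

### 2.2 Setup

**Models.** Let $K\subset H$ be compact. A *model* for $K$ is a $C^2$ map $\theta\mapsto f_\theta$ from $\mathbb R^N$ to $H$ such that the loss

$$\mathcal L_f(\theta)=\|f_\theta-f\|^2$$

attains its minimum for every $f\in K$.

**Neural Networks.** We use fully connected feed forward networks with biases, activation $\tanh$ and an affine output layer. The domain $\Omega$ is the cube $[0,1]^d$ or the sphere $\mathbb S^{d-1}$, with the uniform probability measure. The vector $\theta$ consists of some of the biases. All other weights are fixed and independent of the target.

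**Training.** We consider gradient flow and gradient descent,

$$\frac{d}{dt}\theta=-\nabla\mathcal L_f(\theta),\qquad \theta^{t+1}=\theta^t-\gamma\nabla\mathcal L_f(\theta^t), \tag{3}$$

with a step size $\gamma>0$ such that $\gamma\sup_\theta\|\nabla^2\mathcal L_f(\theta)\|<1$. A *second order point* of a function $F$ is a point with $\nabla F=0$ and $\nabla^2F\succeq0$. Every local minimum is one.

**Widths.** The Gelfand and Kolmogorov widths of $K$ are

$$d^D(K)=\inf_{\dim V\le D}\ \sup_{h\in K\cap V^\perp}\|h\|,\qquad d_D(K)=\inf_{\dim V\le D}\ \sup_{f\in K}\|f-P_Vf\|,$$

where $V$ ranges over subspaces of $H$.

**Definition 2.1.** The *trainable error* of a model is

$$\sup\{\|f_\theta-f\|:\ f\in K,\ \theta\text{ is a second order point of }\mathcal L_f\}.$$

The *trainable width* $\tau_N(K)$ is its infimum over all models with $N$ parameters.

### 2.3 Result

**Theorem 2.2.** *Let $K\subset H$ be nonempty, compact, convex and symmetric. Let $N\ge1$ and $D=N(N+3)/2$. Then*

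$$\tau_N(K)\ge d^D(K),\qquad \tau_{N+4}(K)\le\min\{2d^D(K),\,d_D(K)\}. \tag{4}$$

*For every $a>\min\{2d^D(K),d_D(K)\}$, trainable error at most $a$ is achieved by*

1. *a model that is a trigonometric polynomial in $N+4$ parameters;*
2. *a tanh network with $2N+8$ trainable biases, if $H=L_2(\Omega)$.*

The second item does not limit the number of fixed weights. For Sobolev classes, they can be included in the count.

**Theorem 2.3.** *Let $d\ge1$, $\alpha>0$, and let $K$ be the unit ball of $H^\alpha([0,1]^d)$. For all sufficiently large $L$ there is a tanh network of width $\lesssim1$ and depth at most $L$, with at most $L$ trainable biases, such that*

$$\|f_\theta-f\|_{L_2}\lesssim\Big(\frac{L^2}{\log L}\Big)^{-\alpha/d} \tag{5}$$

*for every $f\in K$ and every second order point $\theta$ of $\mathcal L_f$.*

**Corollary 2.4.** *Consider a model from Theorem 2.2(1), Theorem 2.2(2) or Theorem 2.3, and let $f\in K$. For Lebesgue almost every initial value, both methods in (3) converge, and the limit satisfies the error bound of the respective theorem. In particular, this holds with probability one for standard Gaussian initialization.*

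The network in Theorem 2.3 has $\lesssim L$ weights. By (4), no model with that many parameters has trainable error of smaller order than $L^{-2\alpha/d}$, whatever its architecture or activation. This is also the sharp rate of ReLU networks of constant width and depth $L$ with hand-picked weights [19, Theorems 1 and 3].

**Remark 2.5.** Second order points cannot be ignored in a robust training guarantee. Let $\theta^*$ be one, with residual $r=f_{\theta^*}-f\ne0$. Let $\beta$ be smooth, compactly supported and equal to $|\theta-\theta^*|^2$ near $\theta^*$. For the perturbed model $f_\theta+\delta\beta(\theta)r$, the loss and its gradient at $\theta^*$ are unchanged, while the Hessian increases by $4\delta\|r\|^2I$. For every $\delta>0$, an open set of trajectories therefore ends with error $\|r\|$.

**Remark 2.6.** Saddle points are necessary for the doubled exponent. The proof of (4), with first derivatives only, shows that every model has a critical point with error at least $d^N(K)$ for some target. An argument that excludes all bad critical points cannot beat the classical Sobolev rate. Corollary 2.4 is consistent with the bound for continuous weight selection [10], because the exceptional initial values depend on $f$.

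**Remark 2.7.** Some weights must be fixed in Theorem 2.3. Suppose a network has at least two hidden layers and all weights are trainable. Set the output bias to the mean of $f$ and all other weights to zero. All first and second parameter derivatives of the network are then constant in $x$, so this is a second order point.

## 3 Rates for Smoothness Classes

Theorem 2.2 reduces trainable rates to known widths.

**Finite-dimensional balls.** Let $K$ be the unit ball of a $D$-dimensional subspace. Then $\tau_N(K)=1$ if $N(N+3)/2<D$, and $\tau_{N+4}(K)=0$ otherwise. Thus $\sqrt{2D}+O(1)$ parameters are necessary and sufficient for arbitrarily small trainable error.

**Sobolev classes.** The unit ball of $H^\alpha$ is an ellipsoid in $L_2$, so $d^D$ and $d_D$ both equal its $(D+1)$-st largest semi-axis [18]. For all $\alpha>0$ this gives

$$\tau_N\sim N^{-2\alpha/d}\ \text{ on }[0,1]^d,\qquad \tau_N\sim N^{-2\alpha/(d-1)}\ \text{ on }\mathbb S^{d-1}.$$

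**Smoothness in $L_p$.** Let $K$ be the unit ball of $W^{\alpha}_p([0,1]^d)$, with $1<p<2$ and $\alpha>d/2$. In $L_2$ one has $d_D(K)\sim D^{-\alpha/d+1/p-1/2}$, but $d^D(K)\sim D^{-\alpha/d}$ [13, 21]. Hence $\tau_N(K)\sim N^{-2\alpha/d}$, the square of the rate of adaptive nonlinear approximation.

**The Barron ball.** Let $K\subset L_2(\mathbb S^{d-1})$ be the closed convex hull of the functions $\pm\sigma_w$, where $\sigma_w(x)=\max\{w\cdot x,0\}$ and $|w|\le1$. We have $\|\sigma_w-\sigma_{w'}\|\le|w-w'|/\sqrt d$. By the Sudakov–Fernique inequality, every finite-dimensional projection of $K$ has Gaussian width at most $2$.

The $M^*$ bound [20, Theorem 9.4.2] states that a set of Gaussian width $w$ has a central section of codimension $D$ with diameter at most $Cw/\sqrt D$. Since $K$ is compact, it follows that $d^D(K)\le C/\sqrt D$. Therefore

$$\tau_N(K)\le C/N$$

with an absolute constant. The classical dimension independent rate for hand-picked shallow networks is $N^{-1/2}$ [3]. Here, as in Theorem 2.2, only trainable parameters are counted.

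## 4 Proof Overview

### 4.1 Preliminaries

We use the $C^2$ functions

$$\rho(y)=\max\{y,0\}^3,\qquad S(y)=\tfrac16\big[\rho(3y)-3\rho(3y-1)+3\rho(3y-2)-\rho(3y-3)\big].$$

The step $S$ equals $0$ for $y\le0$ and $1$ for $y\ge1$, and $S'>0$ on $(0,1)$.

Let $X$ be a torus $\mathbb T^N$ or a box $[-2,2]^N$. We call a family $\mathcal F\subset C^2(X)$ *$a$-benign* if $F<a$ at every second order point of every $F\in\mathcal F$. On a box, we also require that the outward partial derivative of each $F$ is strictly positive on each closed face. For compact families, this property is stable under small $C^2$ perturbations (Lemma 6.1).

We first construct an output $Z(\theta)\in H$ together with auxiliary outputs $\Psi(\theta)\in\mathbb R^q$, and study

$$F_y(\theta)=\|Z(\theta)-y\|^2+|\Psi(\theta)|^2. \tag{6}$$

Afterwards we place $\Psi$ in directions of $H$ that are almost orthogonal to all targets (Lemma 6.2). The final loss is thus the plain squared error, without a regularizer.

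### 4.2 Abstract Landscape Result

The construction imitates an iteration. Given an approximation $g^*$ in a convex set $\mathcal C$ that contains the target, add a correction $Q(u)$ that is quadratic in $u\in\mathbb R^n$, project back to $\mathcal C$, and store the result. The Hessian at $u=0$ tests about $n^2/2$ components of the residual, and the projection does not increase the error.

A clock angle moves through the stages of this iteration. It carries a small periodic potential, which pushes it through the storage stages. The clock can climb the rising part of the potential only by using the gain from the correction. As a result, it can stop only when the correction has nothing left to gain.

The data of the construction are:

- a compact convex set $\mathcal C\subset H$;
- a homogeneous quadratic map $Q:\mathbb R^n\to H$ with $\|Q(u)\|\le|u|^2$;
- a $C^2$ map $g:\mathbb T^k\to\mathcal C$ whose first and second partial derivatives have norm at most $G$;
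- an integer $M$, a $C^2$ map $\nu:\mathbb T^{k+n}\to\mathbb C^k$, and numbers $\epsilon,\Lambda_2,\Lambda_3>0$.

The parameters are a clock $\varphi\in\mathbb T$, two memories $A,B\in\mathbb T^k$, and angles $\psi\in\mathbb T^n$. We write

$$u=\sin\psi,\qquad \xi=(A,\psi),\qquad Z_0(\xi)=g(A)+Q(u).$$

For $s\in\mathbb R$, let $c_j=S(s-j)$ for $j\in[5]$, and let $c_6=S((s-6)/33)$. Define $U(s,A,B,\psi)$ to be the tuple with components

$$\begin{aligned}
Z&=(1-c_4)Z_0(\xi)+c_4\,g(B)+c_6\,Q(u),\\
\Psi_1&=(1-c_5)\,c_1\,M^{-1/4}\,(1+e^{\mathrm iM\xi}),\\
\Psi_2&=(1-c_5)\,c_2\,\Lambda_2\,\rho(\cos M\xi),\\
\Psi_3&=(1-c_5)\,c_3\,\Lambda_3\,(e^{\mathrm iB}-\nu(\xi)).
\end{aligned} \tag{7}$$

It equals $(g(A)+Q(u),0,0,0)$ for $s\le1$ and $(g(B)+Q(u),0,0,0)$ for $s\ge39$. The two memories exchange roles after half a turn of the clock. With $\chi=S(\frac12+2\sin\varphi)$, the full construction is

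$$\begin{aligned}
(Z,\Psi_1,\Psi_2,\Psi_3)&=\chi\,U\big(20(1-\cos\varphi),A,B,\psi\big)+(1-\chi)\,U\big(20(1+\cos\varphi),B,A,\psi\big),\\
\Psi_4&=\sqrt\epsilon\,u,\qquad \Psi_5=\epsilon\sin(\varphi-\pi/3).
\end{aligned} \tag{8}$$

The map $\nu$ computes the next content of the memory. It only has to be correct on

$$X_M=\{\xi\in\mathbb T^{k+n}:\ \cos(M\xi_l)\le\tfrac12\text{ for all }l\},$$

that is, away from the cell boundaries of the grid of mesh size $2\pi/M$.

**Lemma 4.1.** *There are absolute constants $c_0,C_0,C>0$ such that the following holds. Let $\Delta=1+n+\operatorname{diam}\mathcal C$, $0<\epsilon\le c_0$ and $\eta=c_0\epsilon^2/\Delta$. Assume:*

1. *$\sqrt M\ge C_0\big[(\Delta+G)^2+(k+n)\epsilon^{-2}\big]$.*
2. *For every $\xi\in X_M$ there is $\beta\in\mathbb T^k$ with $\nu(\xi)=e^{\mathrm i\beta}$ and $\|g(\beta)-P_{\mathcal C}Z_0(\xi)\|\le\eta$.*

*Choose first $\Lambda_3$ and then $\Lambda_2$ sufficiently large. Then, for every $y\in\mathcal C$ and at every second order point of $F_y$, there is $g^*\in\mathcal C$ with*

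$$\|Z-g^*\|+|\Psi|\le C\epsilon,\qquad \langle g^*-y,Q(v)\rangle\ge-C\epsilon|v|^2\quad\text{for all }v\in\mathbb R^n. \tag{9}$$

The proof does not follow any trajectory. It examines second order points separately for each position of the clock.

### 4.3 From Angles to Weights

A tanh network is not periodic in its weights. We therefore represent each angle by a complex number and penalize its distance from the unit circle. We regard $\mathbb T^N$ as the subset $\{|z_l|=1\text{ for all }l\}$ of $[-2,2]^{2N}\subset\mathbb C^N$.

**Lemma 4.2.** *Let $\mathcal F\subset C^2([-2,2]^{2N})$ be compact, with $a$-benign restriction to $\mathbb T^N$. Let $a'>a$. For all sufficiently large $\Lambda$, the functions*

$$F(z)+\Lambda^2\sum_{l=1}^N(|z_l|^2-1)^2,\qquad F\in\mathcal F,$$

*form an $a'$-benign family on the box.*

In (6), this amounts to appending the components $\Lambda(|z_l|^2-1)$ to $\Psi$.

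### 4.4 Realization by Networks

A *program* has finitely many real registers, which initially contain $x\in\Omega$ and zeros. Each instruction overwrites one register with one of the following:

- an affine function of the registers, the product of two registers, or $\rho$ of a register;
- the Heaviside function of a register that has been computed from $x$ alone and is nonzero for almost every $x$;
- a coordinate of a parameter $z\in[-2,2]^N$, where each coordinate is read only once.

The output $\mathcal P(x,z)$ is the final content of one register.

**Lemma 4.3.** *Consider a program with $R$ registers and $\ell$ instructions. There are tanh networks of width at most $CR$ and depth at most $C\ell$, with $N$ trainable biases, of the form*

$$f_\theta(x)=\tilde{\mathcal P}(x,2\tanh\theta),$$

*such that $\tilde{\mathcal P}$ is arbitrarily close to $\mathcal P$ in $C^2([-2,2]^N;L_2(\Omega))$.*

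## 5 Proof of the Main Result

### 5.1 Proof of Lemma 4.1: The Landscape

If $|\sin\varphi|\le1/4$, one of the numbers $20(1\pm\cos\varphi)$ is less than $1$ and the other exceeds $39$. The two tuples $U$ in (8) then agree. Hence, for $\varphi\in[0,\pi]$, the construction is given by (7) with $s=20(1-\cos\varphi)$. Moreover, $F=F_y$ is invariant under $(\varphi,A,B)\mapsto(\varphi+\pi,B,A)$. It suffices to consider a second order point with $\varphi\in[0,\pi]$.

A dot denotes the derivative in $\varphi$. We have $0\le\dot c_j\le C$. The clock potential $W=\Psi_5^2$ satisfies $\dot W=\epsilon^2\sin(2\varphi-2\pi/3)$, so

$$\dot W<0\ \text{ for }\varphi\notin[\pi/3,5\pi/6],\qquad \dot W\le-\epsilon^2/3\ \text{ for }1\le s\le6. \tag{10}$$

By polarization, $\|DQ(u)v\|\le2|u||v|$. Also $\|Z-y\|\le\Delta$. Therefore the first and second partial derivatives of $\|Z-y\|^2+\epsilon|u|^2$ in the variables $\xi$ and $B$ are bounded by $\Gamma=C(\Delta+G)^2$. We take $C_0$ so large that $\sqrt M\ge2\Gamma$.

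**Choice of $\Lambda_3$.** Let $\beta\in\mathbb T^k$. Suppose $B$ is a second order point of

$$E(B)+\Lambda_3^2|e^{\mathrm iB}-e^{\mathrm i\beta}|^2,$$

where the first and second partial derivatives of $E$ are bounded by $\Gamma$. Then, for all $l$,

$$|\sin(B_l-\beta_l)|\le\frac{\Gamma}{2\Lambda_3^2},\qquad \cos(B_l-\beta_l)\ge-\frac{\Gamma}{2\Lambda_3^2}.$$

We fix $\Lambda_3$ so large that these inequalities imply

$$\|g(B)-g(\beta)\|\le\eta. \tag{11}$$

**Choice of $\Lambda_2$.** For $3\le s\le5$ we have $|\Psi_2|^2=\Lambda_2^2\sum_lw(M\xi_l)$, with $w(t)=\max\{\cos t,0\}^6$. The derivatives of all other terms of $F$ are bounded independently of $\Lambda_2$ and $y$. On the compact arc $\{\cos t\ge1/2\}$, the only critical point of $w$ is $t=0$, where $w''=-6$. Thus $\max\{|w'|,-w''\}\ge c$ on this arc. We fix $\Lambda_2$ so large that

$$\xi\in X_M\quad\text{at every second order point with }3\le s\le5. \tag{12}$$

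We now show that $s\le6$ would imply $\dot F<0$, which is impossible at a critical point. If $s\le1$ or $s\in\{2,\dots,6\}$, all $\dot c_j$ vanish and $\dot F=\dot W<0$. On each remaining interval, only one coefficient varies.

**Stage 1: $1<s<2$.** Only $\Psi_1$ and $W$ depend on $\varphi$. By Assumption 1, with $C_0$ large,

$$\dot F\le C(k+n)M^{-1/2}-\epsilon^2/3<0.$$

**Stage 2: $2<s<3$.** Fix $l$ and write $t=M\xi_l$. The part of $|\Psi_1|^2+|\Psi_2|^2$ that depends on $\xi_l$ is

$$2M^{-1/2}\cos t+c_2^2\Lambda_2^2\,w(t).$$

The derivatives of both summands are nonnegative multiples of $-\sin t$. Hence $\partial_{\xi_l}F=0$ gives $2\sqrt M\,|\sin t|\le\Gamma$, so $|\sin t|\le1/4$.

Suppose $\cos t>0$. Then $\cos^2t\ge15/16$ and $w''(t)=6\cos^4t\,(5\sin^2t-\cos^2t)<0$. This gives

$$\partial_{\xi_l}^2F\le\Gamma-2M^{3/2}\cos t<0,$$

contrary to the second order condition. Thus $\rho(\cos M\xi)=0$, and $\dot F=\dot W<0$.

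**Stage 3: $3<s<4$.** By (12) and Assumption 2, $\nu(\xi)=e^{\mathrm i\beta}$. The variable $B$ occurs in $F$ only through

$$|\Psi_3|^2=2c_3^2\Lambda_3^2\sum_l\big(1-\cos(B_l-\beta_l)\big),$$

and $c_3>0$. The second order conditions force $B=\beta$. Thus $e^{\mathrm iB}-\nu(\xi)=0$, and again $\dot F=\dot W<0$.

**Stage 4: $4<s<5$.** Let $Z_1=P_{\mathcal C}Z_0$. By (12), Assumption 2 and (11), we have $g(B)=Z_1+e$ with $\|e\|\le2\eta$. Since $y\in\mathcal C$, the projection satisfies $\langle Z_1-y,Z_1-Z_0\rangle\le0$. Furthermore $\|Z_1-Z_0\|\le\|Q(u)\|\le\Delta$. Using

$$Z-y=(Z_1-y)-(1-c_4)(Z_1-Z_0)+c_4e,$$

we obtain

$$\begin{aligned}
\tfrac12\partial_{c_4}F&=\langle Z-y,Z_1-Z_0\rangle+\langle Z-y,e\rangle\\
&\le c_4\langle e,Z_1-Z_0\rangle+\langle Z-y,e\rangle\le4\eta\Delta.
\end{aligned}$$

Therefore $\dot F\le Cc_0\epsilon^2-\epsilon^2/3<0$ for small $c_0$.

**Stage 5: $5<s<6$.** The factor $(1-c_5)^2$ decreases and multiplies a nonnegative quantity that does not depend on $\varphi$. Hence $\dot F\le\dot W<0$.

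**Stage 6: $s>6$.** This is the only remaining case. Here $c_6>0$, the components $\Psi_1,\Psi_2,\Psi_3$ vanish, and

$$F=E(u)+W,\qquad E(u)=\|g(B)+c_6Q(u)-y\|^2+\epsilon|u|^2.$$

The first and second order conditions in $\psi_l$ read

$$\cos\psi_l\,\partial_lE=0,\qquad \cos^2\psi_l\,\partial_l^2E-u_l\,\partial_lE\ge0.$$

They imply $u_l\partial_lE\le0$, whether or not $\cos\psi_l=0$. Summing over $l$ and using the homogeneity of $Q$ gives

$$4c_6\langle Z-y,Q(u)\rangle+2\epsilon|u|^2\le0.$$

Since $c_6\le1$, it follows that

$$0=\dot F=2\dot c_6\langle Z-y,Q(u)\rangle+\dot W\le-\dot c_6\,\epsilon|u|^2+\dot W. \tag{13}$$

In particular $\dot W\ge0$, so $\varphi\in[\pi/3,5\pi/6]$ by (10). On this arc $10\le s\le38$ and $\dot s\ge10$, so $c_6$ and $\dot c_6$ are bounded below by an absolute constant. As $\dot W\le\epsilon^2$, inequality (13) yields $|u|^2\le C\epsilon$. With $g^*=g(B)$ we conclude that

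$$\|Z-g^*\|\le C\epsilon,\qquad |\Psi|^2\le\epsilon|u|^2+\epsilon^2\le C\epsilon^2.$$

For small $c_0$ we have $|u|<1$. Then $\psi\mapsto u$ is a local diffeomorphism, and $u$ is a second order point of $E$. For every $v\in\mathbb R^n$,

$$0\le\partial_v^2E=2c_6^2\|DQ(u)v\|^2+4c_6\langle Z-y,Q(v)\rangle+2\epsilon|v|^2.$$

Thus $\langle Z-y,Q(v)\rangle\ge-C\epsilon|v|^2$. Replacing $Z$ by $g^*$ changes the left side by at most $C\epsilon|v|^2$. This proves (9). ∎

### 5.2 Proof of Lemma 4.2: From Angles to Weights

In this proof, $C$ may depend on $\mathcal F$ and $N$, but not on $\Lambda$. On each face of the box, the outward derivative of the penalty is at least $24\Lambda^2$. This gives the face condition for large $\Lambda$.

Let $z$ be a second order point. For $|z_l|\le1/2$, the Hessian of $(|z_l|^2-1)^2$ in $z_l$ is at most $-I$. For large $\Lambda$ we therefore have $|z_l|>1/2$ for all $l$. The first order condition now gives $\big||z_l|^2-1\big|\le C\Lambda^{-2}$, so the penalty is at most $C\Lambda^{-2}$.

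Write $z_l=r_le^{\mathrm i\theta_l}$. The penalty does not depend on $\theta$. Hence $\theta$ is a second order point of $\theta\mapsto F(re^{\mathrm i\theta})$. As $\Lambda\to\infty$, this function approaches $F|_{\mathbb T^N}$ in $C^2$, uniformly over the compact family $\mathcal F$. Lemma 6.1 gives $F(z)<a$. The penalized value is thus less than $a+C\Lambda^{-2}<a'$. ∎

### 5.3 Proof of Lemma 4.3: Realization by Networks

Let $\sigma=(1+\tanh)/2$. First replace every Heaviside instruction by $y\mapsto\sigma(Ty)$. These instructions do not depend on $z$ and take values in $[0,1]$. By induction along the program, their outputs converge to the original ones for almost every $x$ as $T\to\infty$. The output of the program is a $C^2$ function of $x$, $z$ and these values. Dominated convergence gives convergence in $C^2([-2,2]^N;L_2(\Omega))$. Fix a large $T$.

The program is now a composition of $C^2$ maps on a compact set. Each of these maps is a limit, in $C^2$ on compact sets, of tanh networks of fixed size:

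- The identity is the limit of $\tanh(hy)/h$ as $h\to0$.
- The square is the limit of $[\tanh(1+hy)-2\tanh(1)+\tanh(1-hy)]/(h^2\tanh''(1))$. Products follow by polarization.
- The function $\rho$ is the limit of $y^3\sigma(T'y)$ as $T'\to\infty$. Indeed, with $t=T'y$, the second derivative of the difference is
$$y\,\big[6(\sigma(t)-1_{t>0})+6t\sigma'(t)+t^2\sigma''(t)\big]=O(1/T'),$$
and the difference and its first derivative vanish at $0$.

We use a bounded number of layers per instruction, and carry the other registers along by approximate identities. To read $z_l$, we use one neuron with zero incoming weights and trainable bias $\theta_l$, and multiply its output by $2$. Convergence in $C^2$ on compact sets is preserved under composition, which proves the lemma. ∎

### 5.4 Proof of Theorem 2.2: Trainable Widths

**Lower bound.** Take any model with $N$ parameters, and let $\theta^*$ minimize $\mathcal L_0$. Let $V$ be the span of the first and second partial derivatives of $f_\theta$ at $\theta^*$. Then $\dim V\le N+N(N+1)/2=D$. For $h\in K\cap V^\perp$, the functions

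$$\mathcal L_{\pm h}(\theta)=\mathcal L_0(\theta)\mp2\langle f_\theta,h\rangle+\|h\|^2$$

have the same gradient and Hessian at $\theta^*$ as $\mathcal L_0$. So $\theta^*$ is a second order point for both targets $\pm h$. For one of them the error is at least $\|h\|$. The trainable error is therefore at least $d^D(K)$.

**Upper bound.** Let $V\subset H$ have dimension $D$, and put $n=N+1$. The symmetric $n\times n$ matrices of trace zero form a space of dimension $n(n+1)/2-1=D$. Let $\mathcal J$ be a linear isometry from this space, with the Frobenius norm, onto $V$. Set

$$Q(u)=\mathcal J\big(uu^T-|u|^2I/n\big).$$

Then $\|Q(u)\|\le|u|^2$. We apply Lemma 4.1 with $k=1$, and with either $\mathcal C=K$ or $\mathcal C=P_VK$. The number of parameters is $n+3=N+4$.

Given $\epsilon$, let $g$ be a closed $C^2$ curve in $\mathcal C$ that passes through a finite $\eta/2$-net of $\mathcal C$. For instance, traverse a polygon using the step $S$ on each edge. Choose $M$ so large that Assumption 1 holds and $Z_0$ varies by at most $\eta/2$ on each grid cell. Since $P_{\mathcal C}$ is $1$-Lipschitz, each cell has a point $\beta\in\mathbb T$ with $\|g(\beta)-P_{\mathcal C}Z_0\|\le\eta$ throughout the cell. On that cell define

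$$\nu(\xi)=e^{\mathrm i\beta}\prod_lS\big(3-4\cos M\xi_l\big).$$

This map vanishes near the cell boundaries, so it is $C^2$. It satisfies Assumption 2.

At a second order point, let $g^*$ be as in (9), and put $R=\mathcal J^{-1}P_V(g^*-y)$. Then $v^TRv=\langle g^*-y,Q(v)\rangle$, so all eigenvalues of $R$ are at least $-C\epsilon$. Their sum is zero, so their absolute values sum to at most $2Cn\epsilon$. Thus

$$\|P_V(g^*-y)\|\le Cn\epsilon. \tag{14}$$

If $\mathcal C=K$, take $y=f$. Then $(g^*-f)/2\in K$. By compactness of $K$,

$$\lim_{\delta\to0}\ \sup\{\|h\|:h\in K,\ \|P_Vh\|\le\delta\}=\sup_{h\in K\cap V^\perp}\|h\|.$$

So (9) and (14) give $F_f^{1/2}\le2\sup_{h\in K\cap V^\perp}\|h\|+o(1)$ as $\epsilon\to0$, uniformly over all $f\in K$ and all second order points.

If $\mathcal C=P_VK$, take $y=P_Vf$. Now $Z$ takes values in $V$, so $F_f=F_y+\|f-P_Vf\|^2$. These two functions have the same second order points. Hence $F_f^{1/2}\le\|f-P_Vf\|+Cn\epsilon$ at all of them.

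For $a>\min\{2d^D(K),d_D(K)\}$, we can therefore choose $V$, $\mathcal C$ and $\epsilon$ such that $\{F_f:f\in K\}$ is $a_0^2$-benign on $\mathbb T^{N+4}$ for some $a_0<a$. This family is compact in $C^2$, because it depends continuously on $f\in K$.

**The two models.** By Lemmas 6.2 and 6.1, we can merge $Z$ and $\Psi$ into one map $\mathbb T^{N+4}\to H$ with $a^2$-benign losses. Its Fejér means converge in $C^2$. Another application of Lemma 6.1 gives item 1 and the upper bound in (4).

For item 2, extend $Z$ and $\Psi$ to $C^2$ maps on $\mathbb C^{N+4}$ by a radial cutoff. Apply Lemma 4.2, then Lemmas 6.2 and 6.1. We obtain a $C^2$ map $[-2,2]^{2N+8}\to L_2(\Omega)$ with $a^2$-benign losses. Approximate it in $C^2$ by a polynomial in $z$, and approximate the coefficients in $L_2(\Omega)$ by polynomials in $x$. The result is the output of a program.

Lemmas 4.3 and 6.1 now give a network $\tilde{\mathcal P}(x,2\tanh\theta)$ whose losses, as functions of $z=2\tanh\theta$, are $a^2$-benign. This change of variables is a diffeomorphism onto the open box, so it preserves second order points. By the face condition, each loss attains its minimum in the open box. The network is thus a model with trainable error at most $a$. ∎

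### 5.5 Proof of Theorem 2.3: Deep Networks

Constants in $O(\cdot)$ may depend on $d$ and $\alpha$.

**The approximation space.** Choose powers of two $m$, $k$, $J_0$ with

$$m^d=kJ_0,\qquad k\sim L,\qquad J_0\sim L/\log L.$$

Divide $[0,1]^d$ into $m^d$ equal cubes. Label them by pairs $(i,l)\in[k]\times[J_0]$, by splitting the binary digits of their position into two groups. Let $V$ be the space of piecewise polynomials of degree at most $\lfloor\alpha\rfloor$. The Bramble–Hilbert lemma [11] gives

$$\|f-P_Vf\|\lesssim m^{-\alpha}\sim(L^2/\log L)^{-\alpha/d},\qquad f\in K. \tag{15}$$

Take an orthonormal basis of these polynomials on the unit cube, with $\kappa\lesssim1$ elements, and rescale it to each small cube. We obtain an orthonormal basis $p_{ij}$ of $V$, with *rows* $i\in[k]$ and *columns* $j\in[J]$, where $J=\kappa J_0$. The column records the label $l$ and the local basis function.

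**The data for Lemma 4.1.** Let $n=k+J$, and split $\psi=(\psi',\psi'')$ and $u=(u',u'')$ into row and column parts. With an integer $b$ chosen below, set

$$\begin{aligned}
\mathcal C&=\Big\{\sum_{i,j}Y_{ij}\,p_{ij}:\ |Y_{ij}|\le1\Big\},\\
Q(u)&=\sum_{i,j}u_i'u_j''\,p_{ij},\\
g(A)&=\sum_{i,j}\cos\big(2^{(j-1)b}A_i\big)\,p_{ij}.
\end{aligned}$$

The projection $P_{\mathcal C}$ clips each coefficient to $[-1,1]$, and $P_VK\subset\mathcal C$.

Let $\epsilon=c_0m^{-\alpha}(kJ)^{-1/2}$, and let $b$ be the least integer with $32\sqrt{kJ}\,2^{-b}\le\eta$. Since $\eta^{-1}$ is polynomially bounded in $L$, we have $b\lesssim\log L$. We may take $G=\sqrt J\,4^{Jb}$. Hence there is a power of two $M\ge2^{Jb}$ that satisfies Assumption 1 and

$$\log M\lesssim Jb+\log L\lesssim L. \tag{16}$$

**The memory update.** We define $\nu_i$ by a program whose inputs are the angles, given as complex numbers. Cosine and sine are real and imaginary parts, and doubling an angle is squaring. A test "$t>0$" is implemented by $S(Tt)$, with a large constant $T$. Given a digit $e\in\{0,1\}$ and a constant angle $\omega$, we rotate by $e\omega$ by multiplying with $1+e(e^{\mathrm i\omega}-1)$.

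Start with $\nu_i=1$. For $j=1,\dots,J$, do the following.

1. Extract the first $b$ binary digits of each of the angles $2^{(j-1)b}A_i$, $\psi_i'$ and $\psi_j''$, measured as fractions of $2\pi$. The $r$-th digit of an angle $\omega$ is the result of the test $-\sin(2^{r-1}\omega)>0$. The repeated squaring also provides the angle $2^{jb}A_i$ for the next column.
2. Rebuild the three truncated angles $\omega_1,\omega_2,\omega_3$ by rotations, and compute $Y=\cos\omega_1+\sin\omega_2\sin\omega_3$.
3. Start with $\omega=0$. For $r=2,\dots,b$, let $e$ be the result of the test $\cos(\omega+2\pi2^{-r})-Y>0$. Rotate $\omega$ by $2\pi2^{-r}e$, and rotate $\nu_i$ by $2\pi2^{-(j-1)b-r}e$.

This takes $O(Jb)$ instructions and $O(1)$ registers. It defines a $C^2$ function of the complex inputs.

On $X_M$, the sines in step 1 are bounded away from zero, because their zeros lie in $(2\pi/M)\mathbb Z$. Once these digits are exact, the quantities tested in step 3 range over a finite set. For large $T$, all tests are therefore exact on $X_M$, and $\nu_i=e^{\mathrm i\beta_i}$ for some $\beta_i$.

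Put $h=2\pi2^{-b}$. The number $Y$ is within $3h$ of the $(i,j)$ coefficient of $Z_0(\xi)$. Step 3 is a bisection of $[0,\pi]$, so the final $\omega$ is within $h$ of the arccosine of the clipped value of $Y$. Modulo $2\pi$, the angle $2^{(j-1)b}\beta_i$ is within $h$ of $\omega$: earlier columns contribute multiples of $2\pi$, and later columns contribute less than $h$. Consequently

$$\|g(\beta)-P_{\mathcal C}Z_0(\xi)\|\le5h\sqrt{kJ}\le\eta,$$

which is Assumption 2.

**The error.** Apply Lemma 4.1 with $y=P_Vf$. In (9), choose for $v'$ and $v''$ coordinate vectors, with both signs. This shows that all coefficients of $g^*-y$ are bounded by $C\epsilon$. At every second order point we thus have $F_y\lesssim kJ\epsilon^2\lesssim m^{-2\alpha}$.

Since $F_f=F_y+\|f-P_Vf\|^2$, estimate (15) shows that $\{F_f:f\in K\}$ is $O(m^{-2\alpha})$-benign on the torus. Reading (7) and (8) in terms of complex numbers, as above, extends $Z$ and $\Psi$ to the box. We append the penalties of Lemma 4.2 to $\Psi$, and obtain an $O(m^{-2\alpha})$-benign family there.

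**The auxiliary outputs.** Each real component of $\Psi$ is indexed by a row, a column or the clock, with $O(1)$ components for each. Assign those of row $i$ to the cube $(i,1)$, those of a column with label $l$ to the cube $(1,l)$, and those of the clock to the cube $(1,1)$. Every cube receives $O(1)$ components.

Give the components within a cube disjoint slabs of relative thickness $\delta$, at positions that depend only on the type of the component. Let $e_r$ be the normalized indicator of the slab of the $r$-th real component $\Psi^{(r)}$. These functions are orthonormal and converge weakly to zero as $\delta\to0$. By Lemmas 6.2 and 6.1, the losses of

$$\mathcal P(x,z)=Z(z)(x)+\sum_r\Psi^{(r)}(z)\,e_r(x)$$

are $O(m^{-2\alpha})$-benign for small $\delta$.

**The size.** The following program computes $\mathcal P$ for almost every $x$. It uses $O(1)$ registers and reads each parameter once.

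1. Extract $\log_2m$ binary digits of each coordinate of $x$ by Heaviside instructions. This gives the label $(i,l)$ of the cube containing $x$, and the local coordinates. Afterwards, each comparison with $i$ or $l$, each value $p_{ij}(x)$ and each slab indicator costs $O(1)$ instructions.
2. Read the clock. Read the three complex parameters of each row in turn, and retain those of row $i$ by multiplying with the row indicator and summing. This costs $O(k)$.
3. Run through the columns, reading the parameter of each. Perform the memory update of row $i$ for both memories, and accumulate $g(A)(x)$, $g(B)(x)$ and $Q(u)(x)$. Retain the $\kappa$ column parameters with label $l$. This costs $O(Jb)$.
4. Compute the $M$-th powers of the retained parameters by $O(\log M)$ instructions. Evaluate $Z(z)(x)$ and the $O(1)$ components of $\Psi$ whose slabs can contain $x$, and form $\mathcal P$.

By (16), there are $O(L)$ instructions. The number of real parameters is $2(3k+J+1)=O(L)$. As at the end of Section 5.4, Lemmas 4.3 and 6.1 give a tanh network of width $O(1)$ and depth $O(L)$ that satisfies (5). Running the construction with a small constant multiple of $L$ in place of $L$ makes the depth and the number of trainable biases at most $L$. ∎

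### 5.6 Proof of Corollary 2.4: Training

In all three cases, $\mathcal L_f$ is real analytic with bounded gradient and Hessian. For the networks, analyticity holds because they are jointly analytic in $(x,\theta)$ and $\Omega$ is compact. The bounds hold because the loss is a $C^2$ function on the closed box, evaluated at $2\tanh\theta$.

For the trigonometric model, the trajectories lie in a compact torus. For the networks, the face condition gives an $R$ such that $\theta_l\,\partial_l\mathcal L_f(\theta)>0$ whenever $|\theta_l|\ge R$. Each $|\theta_l|$ therefore stays below the maximum of its initial value and $R+\gamma\sup|\nabla\mathcal L_f|$, where $\gamma=0$ for the flow.

By Theorem 6.3, every trajectory converges to a critical point. The gradient descent map and the time-one map of the flow are local diffeomorphisms. At a critical point, their derivatives are $I-\gamma\nabla^2\mathcal L_f$ and $\exp(-\nabla^2\mathcal L_f)$. Unless the point is a second order point, both have an eigenvalue larger than one. By Theorem 6.4, almost every trajectory converges to a second order point. ∎

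## 6 Technical Supplements

### 6.1 Perturbation of Landscapes

**Lemma 6.1.** *Let $X$ be a torus or a box, and let $\mathcal F\subset C^2(X)$ be compact and $a$-benign. Then the $\delta$-neighborhood of $\mathcal F$ in $C^2(X)$ is $a$-benign for some $\delta>0$.*

*Proof.* On a box, the outward derivatives have a positive minimum over $\mathcal F$ and the faces, so the face condition persists. Suppose the remaining condition fails for every $\delta$. Then there are functions $F_j$ with $\operatorname{dist}(F_j,\mathcal F)\to0$, and second order points $\theta_j$ of $F_j$ with $F_j(\theta_j)\ge a$. Along a subsequence, $F_j\to F\in\mathcal F$ in $C^2$ and $\theta_j\to\theta$. Then $\theta$ is a second order point of $F$ with $F(\theta)\ge a$, a contradiction. ∎

**Lemma 6.2.** *Let $Z\in C^2(X;H)$ and $\Psi\in C^2(X;\mathbb R^q)$, and let $K\subset H$ be compact. For each $j$, let $e_1^j,\dots,e_q^j$ be orthonormal, with $e_r^j\to0$ weakly as $j\to\infty$. Then*

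$$\Big\|Z+\sum_r\Psi^{(r)}e_r^j-f\Big\|^2\ \longrightarrow\ \|Z-f\|^2+|\Psi|^2$$

*in $C^2(X)$, uniformly for $f\in K$.*

Such systems exist in every infinite-dimensional $H$, for example as consecutive blocks of an orthonormal sequence.

*Proof.* The difference is $2\sum_r\Psi^{(r)}\langle e_r^j,Z-f\rangle$. The set $K$ is compact, as are the ranges of $Z$ and of its first and second partial derivatives. A bounded weakly null sequence converges to zero uniformly on compact sets. ∎

### 6.2 Convergence of Gradient Methods

**Theorem 6.3** (Łojasiewicz; see [2]). *Let $F$ be real analytic, bounded below and with bounded Hessian. Consider gradient flow, or gradient descent with $\gamma\sup\|\nabla^2F\|<1$. Every trajectory that has an accumulation point converges to it, and the limit is a critical point.*

The proof is local near the accumulation point, so the theorem applies on $\mathbb R^N$ and on $\mathbb T^N$.

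**Theorem 6.4** ([14]). *Let $T:\mathbb R^N\to\mathbb R^N$ be $C^1$, with $\det DT\ne0$ everywhere. The set of points whose iterates converge to a fixed point at which $DT$ has an eigenvalue of modulus larger than one has Lebesgue measure zero.*
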